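# Data Augmentation as Feature Manipulation plus Fresh Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented copies of a training sample determine one another, yet they often seem as useful as new samples. How much is a copy worth, and does the answer depend on the learner? We study this for data made of arbitrary features and isotropic noise in dimension $d$. We prove that, up to a rotation, the augmented training set is close in total variation to one in which every copy keeps its transformed features and receives independent noise. The whole test error curve therefore has nearly the same law on the two sets for every rotation-equivariant learner. This includes networks of any depth and width, trained by stochastic gradient descent for any length of time. With $n$ samples and a bounded number of randomly transformed copies of each, the equivalence holds for $d\gg n^2$ under translations and for $d\gg n$ under any 2-transitive permutation group, up to logarithmic factors. Both thresholds are optimal. In this regime augmentation affects learning only through what it does to the features, and no invariance is learned on the noise.

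## 1 Introduction

Data augmentation enlarges a training set with transformed copies of its samples. Its success is usually attributed to the larger sample size or to the invariance it teaches. Shen, Bubeck and Gunasekar (2022) proposed a third explanation, *feature manipulation*: augmentation changes which features are easy to learn, compared with memorizing noise. They proved this for one two-layer network, stopped at a particular time, in dimension $d\gg n^2$, and they expected $d\gg n$ to be enough. They also observed on CIFAR-10 that one random copy of an image can be almost as useful as a new image, although one copy is unlikely to teach any invariance.

To see what must be explained, think of a photograph of a bird with some sensor grain. A shifted copy shows the bird in a new position, and this is feature manipulation. The copy also contains the old grain, shifted. For a particular network one can try to follow the training dynamics and check that the old grain is never recognized. Such a check says nothing about a deeper network, a larger step size or a longer run, any of which might exploit the exact dependence between the copies.

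We show that no such check is needed. Below an explicit threshold, a learner with no preferred coordinate system cannot tell recycled noise from new noise.

**Contributions.** We take $n$ samples and make $m$ randomly transformed copies of each. We compare the result with the *fresh* dataset, which has the same transformed features and independent noise directions.

1. We bound the total variation distance between the Gram matrices of the noise in the two datasets, for arbitrary independent orthogonal transformations (Theorem 1). The bound passes to the test error curve of every rotation-equivariant learner. It does not depend on the architecture, the loss, the training time or the signal-to-noise ratio.
2. We prove matching converses (Theorem 2 and Corollary 3). Up to logarithmic factors, the threshold for translations is $d\asymp n^2m^4$. For 2-transitive groups and bounded $m$ it is $d\asymp n$.
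3. In a multi-view model with arbitrarily unbalanced views, $n$ augmented samples are worth exactly $nm$ independent balanced samples, for all these learners at once (Corollary 4). Yet the trained model treats new copies as if their noise were unrelated, even copies of its own training samples (Corollary 5).

The results come with the following caveats.

- *Data.* The noise is isotropic outside a feature subspace, and the transformations preserve that subspace.
- *Augmentation.* Each copy has its own random transformation, as in the experiment above. The theorems of Shen et al. instead apply the same transformations to all samples. For that scheme the equivalence is false, since $\langle T\xi,T\xi'\rangle=\langle\xi,\xi'\rangle$.
- *Optimality.* The thresholds are optimal for the class of all equivariant learners. A particular learner may stay insensitive beyond them. For 2-transitive groups our bounds do not match in their dependence on $m$.

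**Related Work.** Analyses of augmentation in the multi-view model of Allen-Zhu and Li (2020) and its variants treat one architecture at a time (Shen et al., 2022; Zou et al., 2023; Oh and Yun, 2024). Our starting point is an observation of Shen et al.: training sees only inner products, and those between copies have the same order of magnitude as those between independent samples. We show that their entire joint laws agree.

The value of augmented data has been measured empirically by Geiping et al. (2023). It has been quantified through variance reduction (Chen et al., 2020), and for kernel, random feature and projection estimators (Mei et al., 2021; Morisset et al., 2026; Tahmasebi et al., 2026). Closest in aim are the universality results of Huang et al. (2022) and Mallory et al. (2025), which replace augmented data by Gaussian data with the same covariance. The latter show, for logistic regression, that dependent but uncorrelated samples give the same asymptotic risk as independent ones. These works allow $n\asymp d$ and non-Gaussian data, but need a stable or convex estimator. We assume only equivariance, in the sense of Ng (2004) and Li et al. (2021).

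The Gram matrix of $N$ independent Gaussian vectors is approximately Gaussian exactly when $d\gg N^3$ (Jiang and Li, 2015; Bubeck et al., 2016; see also Bubeck and Ganguly, 2018). Between $d=N^3$ and $d=N$ it passes through infinitely many transitions (Chételat and Wells, 2019). Both of our thresholds lie beyond the Gaussian regime, so we compare two non-Gaussian laws directly. We use the cumulant expansion by repeated integration by parts of Nourdin and Peccati (2010), and Malliavin's device of inverting the matrix of gradient inner products (see Nualart, 2006).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For $d\times d$ matrices, $\tau=\frac1d\operatorname{tr}$. The letters $C,c$ denote positive absolute constants, and $a\ll b$ means $a/b\to0$. Throughout, $d\ge3$ and $m\ge2$.

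## 2 A mathematical model for comparing augmented and fresh samples

An input has $P\ge1$ patches. Each patch lies in the sum $\mathbb R^K\oplus\mathbb R^d$ of a feature space and a noise space. A *frame* is a $d\times r$ matrix with orthonormal columns.

**Definition 1.** A sample consists of a label $y$ and an input $x=(f,Uc)$, where $f\in\mathbb R^{K\times P}$ and $c\in\mathbb R^{r\times P}$. The triple $(f,c,y)$ is the *content* of the sample and has an arbitrary law. The frame $U$ is uniformly distributed and independent of the content.

The model analyzed by Shen et al. has $r=1$. There $f$ holds the views, the feature noise, and the $K$ coordinates of the dominant noise that lie in the feature space. The matrix $c$ records the position and length of the remaining noise. Isotropic Gaussian mixtures and Gaussian multi-index models are examples with $P=r=1$. Gaussian noise in $r$ patches requires frames with $r$ columns.

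**Data augmentation.** Take $n$ independent samples with frames $U_1,\dots,U_n$. Index their $N=nm$ copies by $\mu=(i,a)\in[n]\times[m]$, and write $i(\mu)=i$. Distinct copies of the same sample are called *siblings*.

**Definition 2.** Let $T=(T_\mu)$ be independent random matrices in $O(d)$. In the augmented dataset $\mathcal D_{\rm aug}$, copy $\mu$ has frame $T_\mu U_{i(\mu)}$. The contents of the copies may depend in any way on the original contents, on $T$ and on further randomness, provided that $(U_i)_i$ is independent of all of these jointly. The fresh dataset $\mathcal D_{\rm fresh}$ has the same $N$ contents and $N$ independent uniform frames.

The change of content is the feature manipulation, and we place no restriction on it. If the $T_\mu$ are uniform on a group, one copy may be left untransformed. Indeed, we can write $U_i=T_{i1}U_i'$, and then $T_{i1},T_{i2}T_{i1},\dots,T_{im}T_{i1}$ are again independent and uniform.

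Two numbers describe the transformations. With $S_{\mu\nu}=T_\mu T_\nu^\top$, let

$$
\gamma=\max_\mu\sup_{\|B\|\le1}\mathbb E\,\tau(T_\mu B)^2,\qquad
\beta=\max_{\mu,\nu\text{ siblings}}\mathbb E\min\Big\{1,\ \frac{(\operatorname{tr}S_{\mu\nu})^2}{d}+\tau(S_{\mu\nu}^2)^2\Big\}.
$$

One can think of $1/\gamma$ as the number of essentially different transformations. The number $\beta$ is small when the inner product of two siblings has about the same mean and variance as that of two independent samples.

### 2.1 Learning algorithm

A matrix $O\in O(d)$ acts on inputs and datasets by $U\mapsto OU$. A learner maps a dataset $\mathcal D$ to a random sequence of predictors $(F_t^{\mathcal D})_{t\ge0}$.

**Definition 3.** A learner is *equivariant* if, for all $O$ and $\mathcal D$, the sequence $(x\mapsto F_t^{O\mathcal D}(Ox))_{t\ge0}$ has the same law as $(F_t^{\mathcal D})_{t\ge0}$.

Consider any network that reads its patches through a linear layer with i.i.d. centered Gaussian initialization. Examples are a multilayer perceptron, a patch-wise convolutional network and a vision transformer. Train it by gradient descent, with or without minibatches, momentum and weight decay. Rotating the data and the initial first-layer weights rotates the first-layer trajectory and changes nothing else, so this learner is equivariant. Coordinate-wise adaptive updates of the first layer are in general not covered.

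We write $\operatorname{err}(F)$ for the expected loss of $F$ on any fixed test distribution of the form in Definition 1.

### 2.2 The reduction in a nutshell

Let $\Gamma_{\rm aug}$ and $\Gamma_{\rm fresh}$ be the Gram matrices of the $Nr$ frame columns in the two datasets. Two lists of vectors with the same Gram matrix differ by an orthogonal map. So the performance of an equivariant learner depends only on the contents and on $\Gamma$. The contents agree by construction, and it remains to compare $\Gamma_{\rm aug}$ with $\Gamma_{\rm fresh}$.

## 3 Overview of the Gram matrix comparison

This section is informal and is not used in the proofs. Take $r=1$ and standard Gaussian vectors $\xi_i$. Consider the normalized inner products $\langle T_\mu\xi_{i(\mu)},T_\nu\xi_{i(\nu)}\rangle/\sqrt d$.

### 3.1 When a copy looks fresh...

Given $T$, the inner products are Gaussian quadratic forms. Their cumulants of order $k$ correspond to closed walks of length $k$ through the samples. A walk enters each sample through one copy and leaves through a possibly different one. It contributes $d^{1-k/2}$ times the normalized trace of a word in the $T_\mu$.

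If the walk always leaves through the copy by which it entered, the word is the identity, exactly as for independent samples. Otherwise the squared trace is typically at most $\gamma$. There are at most $(nm^2)^k$ walks, so the squared discrepancy at order $k$ should be about $n^2m^4\gamma\,(nm^2/d)^{k-2}$. This can be small even when the cumulants themselves are large.

### 3.2 ... and when it gives itself away ...

With too few transformations, two pairs of copies have the same relative position, and two inner products coincide. With too many samples, the Gram matrix has more free entries than the $nd$ numbers that generated it. These two obstructions give our two thresholds.

### 3.3 ... and why cumulants are enough

We deform each $T_\mu$ continuously into a uniformly random orthogonal matrix, which makes the frames independent. Along this path, the derivative of the expectation of a test function is a sum of cumulant derivatives paired with derivatives of the test function. The main step is to show that each derivative of a bounded test function costs only a power of $\log d$, although there are about $N^2$ variables. We can then expand to order $\log d$, where the remainder is negligible.

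## 4 Main Results

Define

$$
\delta^2=n^2m^4\gamma+nm^2\beta+\frac{nm^4}{d}.
$$

**Theorem 1 (Augmented noise is fresh noise).** *There is an absolute constant $C$ such that*

$$
\mathbb E_T\,d_{\rm TV}\big(\operatorname{Law}(\Gamma_{\rm aug}\mid T),\ \operatorname{Law}(\Gamma_{\rm fresh})\big)\le\Delta:=Cr^3\delta\log^5d.
$$

*Consequently, for every equivariant learner, the laws of the entire sequence $(\operatorname{err}(F_t))_{t\ge0}$ under $\mathcal D_{\rm aug}$ and under $\mathcal D_{\rm fresh}$ are within $\Delta$ in total variation.*

**Theorem 2 (Converse).** *Let the $T_\mu$ be uniform on a finite group $\mathcal G\subset O(d)$, and let $\mathrm{TV}=d_{\rm TV}(\Gamma_{\rm aug},\Gamma_{\rm fresh})$.*

*(a) If $n\ge2$, then $\mathrm{TV}\ge1-81|\mathcal G|/(n^2m^4)$.*

*(b) If $nm^2\ge4d$, then $\mathrm{TV}=1$.*

By *translations* we mean uniform cyclic shifts of $\mathbb R^{d+K'}$, restricted to an invariant subspace of dimension $d$. The case $K'=0$ shifts the noise coordinates. The case $K'=K$ shifts a whole patch whose features are band-limited.

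A permutation group is *2-transitive* if it can send any ordered pair of distinct coordinates to any other. Examples are the group of all permutations and, for prime $d$, the translations and rescalings $j\mapsto aj+b \pmod d$ with $a\neq0$.

**Corollary 3 (Sharp thresholds).** *Let $r$ be fixed and $d\to\infty$.*

*(a) For translations with $n\ge2$ and $K'\le\min\{nm^2,d\}$, we have $\mathrm{TV}\to0$ if $n^2m^4\ll d/\log^{10}d$, and $\mathrm{TV}\to1$ if $n^2m^4\gg d$.*

*(b) For any 2-transitive group, we have $\mathrm{TV}\to0$ if $nm^4\ll d/\log^{10}d$, and $\mathrm{TV}=1$ if $nm^2\ge4d$.*

*In both cases the first condition also gives $\Delta\to0$.*

Next let $v_1,\dots,v_K$ be orthonormal views. Let $\mathcal P_\rho$ be the law of the two-patch input $(yv_k,\sigma U)$ with label $y$, where $y$ is a uniform sign, $k\sim\rho$, and $r=1$. This is the model of Shen et al. without background patches and with spherical noise orthogonal to the views. To make a copy, perform three independent operations: shift the views cyclically by a uniform amount, apply $T_\mu$ to the noise, and multiply input and label by a uniform sign. The last operation does not change the logistic loss of an odd network such as theirs.

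**Corollary 4 (The exchange rate is one).** *For every $\rho$, every $\sigma$ and every equivariant learner, the test error curve obtained from $n$ augmented samples of $\mathcal P_\rho$ is within $\Delta$ in total variation of the curve obtained from $nm$ independent samples of $\mathcal P_{\rm uniform}$.*

**Corollary 5 (No invariance is learned on the noise).** *Train an equivariant learner on $\mathcal D_{\rm aug}$, with identically distributed $T_\mu$. Evaluate the predictors $(F_t)$ either on two augmented copies of a test sample, or on one new augmented copy of each training sample. If the frames of these copies are replaced by independent uniform frames, the joint law of the predictions changes by at most $4\Delta$ in total variation.*

*Remark 1.* Theorem 2 is also a converse to the statement about learners. In the model $\mathcal P_\rho$ with $\sigma>0$, a learner can read off $\Gamma$ and apply any test to it. According to the outcome, it can output the perfect classifier given by $\sum_kv_k$ or its negative.

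*Remark 2.* For bounded $m$, the affine group reaches $n=d/\operatorname{polylog}d$ using only $2\log_2d$ random bits per copy, while a fresh noise direction has $d-1$ real degrees of freedom. By Theorem 2(a), no group can do this with substantially fewer bits.

*Remark 3.* Theorem 1 is conditional on $T$. By Markov's inequality, a random table of transformations, once drawn and fixed, gives error at most $\sqrt\Delta$ with probability at least $1-\sqrt\Delta$. The same table then works for all contents and all equivariant learners.

# Appendix

## A Useful Gaussian and concentration lemmas

Let $\xi$ be a standard Gaussian vector. For a vector field $V$, put $\nabla^*V=\xi\cdot V-\operatorname{div}V$. Gaussian integration by parts reads $\mathbb E\langle V,\nabla\psi\rangle=\mathbb E\langle\nabla^*V,\psi\rangle$. If $V$ has further tensor indices, $\nabla^*$ acts on the first one.

**Lemma 6 (Gaussian polynomials).** *Let $s\ge1$. Polynomials may take values in any Euclidean space.*

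*(a) If $X(\xi)$ has degree at most $s$, then $\|X\|_{2+1/s}\le2\|X\|_2$.*

*(b) If $V(\xi)$ has degree at most $s-1$, then $\|\nabla^*V\|_2\le\sqrt s\,\|V\|_2$.*

*(c) If $|h|\le1$ and $\varphi(x)=\mathbb Eh(x+\eta\xi)$, then $|\partial^k\varphi(x)|\le\sqrt{k!}\,\eta^{-k}$ for all $x$.*

*Proof.* Hypercontractivity gives $\|X\|_p\le(p-1)^{s/2}\|X\|_2$ for scalar $X$ and $p\ge2$ (Janson, 1997, Chapter 5). The triangle inequality in $L^{p/2}$ extends this to vectors, which proves (a). On the $j$th Hermite space, $\nabla$ has norm $\sqrt j$ and lowers the Hermite degree by one. Taking adjoints proves (b). Parseval's identity gives $\sum_k\eta^{2k}|\partial^k\varphi(x)|^2/k!=\mathbb Eh(x+\eta\xi)^2\le1$, which proves (c). ∎

**Lemma 7 (Laurent and Massart, 2000).** *If $z\sim\mathcal N(0,\Sigma)$ and $x>0$, then with probability at least $1-2e^{-x}$,*

$$
\big||z|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_{\rm HS}\sqrt x+2\|\Sigma\|x.
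$$

**Lemma 8 (Random conjugation).** *Let $d\ge5$ and fix $S\in O(d)$. Let $A,B$ be random matrices of norm at most one whose joint law is invariant under conjugation by $SO(d)$. Then*

$$
\mathbb E\tau(AS)^2\le C\big(\tau(S)^2+d^{-2}\big),\qquad
\mathbb E\tau(ASBS)^2\le C\big(\tau(S^2)^2+\tau(S)^2+d^{-2}\big).
$$

*Proof.* We may fix $A,B$ and conjugate both by a Haar matrix $O\in SO(d)$. Both normalized traces are $(4/\sqrt d)$-Lipschitz functions of $O$ in Hilbert–Schmidt norm. An $L$-Lipschitz function on $SO(d)$ has variance at most $CL^2/d$ (Meckes, 2019, Chapter 5). So both variances are at most $C/d^2$.

The first mean is $\tau(A)\tau(S)$. For the second we use the fourth moment formula for Haar orthogonal matrices (Collins and Śniady, 2006), which also holds on $SO(d)$ for $d\ge5$. It gives

$$
\mathbb E\operatorname{tr}(OAO^\top S\,OBO^\top S)=\frac{(d+1)\sum_ju_jv_j-\sum_{j\ne k}u_jv_k}{d(d-1)(d+2)},
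$$

where $u=(\operatorname{tr}A\operatorname{tr}B,\ \operatorname{tr}AB,\ \operatorname{tr}AB^\top)$ and $v=(\operatorname{tr}S^2,\ (\operatorname{tr}S)^2,\ d)$. We have $|u_1|\le d^2$ and $|u_2|,|u_3|\le d$. So the mean of the normalized trace is at most $C(|\tau(S^2)|+\tau(S)^2+1/d)$ in absolute value. ∎

## B Additional notation

In proving Theorem 1 we may assume

$$
r^3\delta\log^5d\le c \tag{1}
$$

for a small constant $c$, since otherwise the bound is trivial. As $\delta^2\ge nm^4/d$, this implies that $d$ is large, that $rN\le d$, and that $1/d\le\delta^2\le1$.

**The path.** Let $O_\mu$ be independent Haar matrices in $SO(d)$, independent of everything else. Let $H_\mu$ be the principal logarithm of $O_\mu$, which exists almost surely. It is real and antisymmetric, $\|H_\mu\|\le\pi$, and its law is invariant under conjugation. For $t\in[0,1]$ put

$$
T_\mu(t)=e^{tH_\mu}T_\mu.
$$

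A dot denotes the derivative in $t$.

**The quadratic map.** Let $\Xi_1,\dots,\Xi_n$ be independent standard Gaussian $d\times r$ matrices, and realize the frames as $U_i=\Xi_i(\Xi_i^\top\Xi_i)^{-1/2}$. Collect the entries of the $\Xi_i$ in a vector $\xi\in\mathbb R^n\otimes\mathbb R^r\otimes\mathbb R^d$. Order the copies, and let $Q_t(\xi)$ have the matrix components

$$
Q_{\mu\nu}=\frac{\Xi_{i(\mu)}^\top T_\mu(t)^\top T_\nu(t)\,\Xi_{i(\nu)}}{\sqrt d}\quad(\mu<\nu),\qquad
Q_i=\frac{\Xi_i^\top\Xi_i}{\sqrt{2d}}\quad(i\in[n]).
$$

It takes values in a Euclidean space $\mathcal H$, in which the components indexed by $i$ are symmetric matrices. Both $\xi$ and $\mathcal H$ have dimension at most $d^2$.

In the standard orthonormal basis of $\mathcal H$, coordinate $e$ of $Q_t$ is $\xi^\top A_e\xi$. Here $A_e$ is either an *edge* or a *loop*, respectively

$$
\frac1{2\sqrt d}\Big(E_{i(\mu)i(\nu)}\otimes\Phi\otimes T_\mu(t)^\top T_\nu(t)+\text{transpose}\Big)
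\qquad\text{or}\qquad
\frac1{\sqrt{2d}}E_{ii}\otimes\Phi\otimes I.
$$

The $E_{ij}$ are matrix units. The matrix $\Phi$ is a matrix unit for an edge, and an element of the standard orthonormal basis of symmetric matrices for a loop. In each case there are at most $r^2$ choices. Any product of these matrices $\Phi$ has trace at most one in absolute value.

Using $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$, we get $\sum_eA_e^2\preceq\frac{r^2(m(N-1)+1)}{2d}I$. Edges satisfy $\|\dot A_e\|_{\rm HS}\le2\pi$, and loops are constant in $t$. Hence

$$
4\sum_eA_e^2\preceq(r\delta)^2I,\qquad\sum_e\|\dot A_e\|_{\rm HS}^2\le Cd^2. \tag{2}
$$

Let $J(\xi)$ be the Jacobian of $Q_t$, and put $M=\frac12JJ^\top$ and $\epsilon=\|I-M\|$.

**Walks.** A *walk* of length $k$ is a sequence of copies $w=(\mu_1,\nu_1,\dots,\mu_k,\nu_k)$ with $\mu_j\ne\nu_j$ and $i(\nu_j)=i(\mu_{j+1})$, where $\mu_{k+1}=\mu_1$. The pair $(\nu_j,\mu_{j+1})$ is a *visit* to the sample $i(\nu_j)$. The visit is *straight* if $\nu_j=\mu_{j+1}$, and *twisted* otherwise. A walk is determined by its visits, so there are at most $(nm^2)^k$ walks of length $k$. Put

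$$
\tau_w(t)=\tau\Big(\prod_{j=1}^kT_{\mu_j}(t)^\top T_{\nu_j}(t)\Big)=\tau\Big(\prod_{j=1}^kT_{\nu_j}(t)T_{\mu_{j+1}}(t)^\top\Big),
\qquad
a_k(t)^2=d^{2-k}\sum_{w\text{ of length }k}\dot\tau_w(t)^2.
$$

Let $b(t)^2$ be the sum of $\tau_w(t)^2$ over walks of length one or two that have a twisted visit. Finally, put

$$
Y=\sum_{(\mu,\nu)\text{ siblings}}\Big(\frac{(\operatorname{tr}S_{\mu\nu})^2}{d}+\tau(S_{\mu\nu}^2)^2\Big),\qquad
\Omega=\Big\{Y\le1,\ \sup_tb(t)\le\tfrac1{16}\Big\}.
$$

The event $\Omega$ depends only on $(T,H)$.

**Parameters.** Let $\eta=d^{-4}$ and $\ell=\lceil2\log d\rceil+2$. Let $q$ be the least integer with $4^q\ge\sqrt{\ell!}\,\eta^{-\ell}$. Put

$$
s=2q\ell+2,\qquad p=q(4s+2),\qquad\Lambda=12\sqrt s,\qquad\kappa(k)=\max\{1,k-2\}.
$$

Then $q=O(\log^2d)$, $p=O(\log^5d)$ and $\Lambda=O(\log^{3/2}d)$.

## C Translations and permutations

**Lemma 9.** *For translations, $\gamma\le1/d$ and $\beta\le2(K'+1)/d$. For a 2-transitive group, $\gamma\le2/d^2$ and $\beta\le4/d$.*

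*Proof.* In both cases $S=S_{\mu\nu}$ is uniform on the group.

Let $\Pi$ be a uniform cyclic shift of $\mathbb R^D$, where $D=d+K'$. The $D$ shifts are orthogonal in the Hilbert–Schmidt inner product and have norm $\sqrt D$. Bessel's inequality gives $\mathbb E(\operatorname{tr}\Pi B)^2\le\|B\|_{\rm HS}^2$ for every $D\times D$ matrix $B$. Extending a matrix on the noise space by zero gives $\gamma\le1/d$.

Let $B_0$ be the projection onto the complement of the noise space. The event $\Pi^2=I$ has probability at most $2/D$. Outside it, $\operatorname{tr}S^j=-\operatorname{tr}\Pi^jB_0$ for $j=1,2$. We have $\mathbb E(\operatorname{tr}\Pi B_0)^2\le K'$. Since $\Pi^2$ takes each value with probability at most $2/D$, we also have $\mathbb E(\operatorname{tr}\Pi^2B_0)^2\le2K'$. Hence $\beta\le2/D+K'/d+2K'/d^2\le2(K'+1)/d$.

The representation of a 2-transitive group on $\mathbb R^d$ is the sum of the trivial representation, spanned by $u=\mathbf 1/\sqrt d$, and a nontrivial absolutely irreducible one. Let $B'$ be the compression of $B$ to $u^\perp$. For $\|B\|\le1$, Schur orthogonality gives

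$$
\mathbb E(\operatorname{tr}SB)^2=(u^\top Bu)^2+\frac{\|B'\|_{\rm HS}^2}{d-1}\le2.
$$

So $\gamma\le2/d^2$ and $\mathbb E(\operatorname{tr}S)^2\le2$. A given coordinate is fixed by $S^2$ with probability $\frac1d+\frac{d-1}{d(d-1)}=\frac2d$. Thus $\mathbb E\tau(S^2)^2\le\mathbb E\tau(S^2)=2/d$, and $\beta\le4/d$. ∎

## D Proof of the Main Results

### D.1 Cumulants and smoothness along the path

The next four lemmas assume (1) and hold for every $t\in[0,1]$. They are proved in Appendix E. The first says that the cumulants barely move along the path.

**Lemma 10 (Counting walks).** *For all $k\ge1$,*

$$
\mathbb E_{T,H}\big[\mathbf 1_{Y\le1}\,a_k(t)^2\big]\le(Ck)^{3k}\delta^{2\kappa(k)}.
$$

*Moreover, $\Pr(\Omega^c)\le C\delta$.*

In the other three lemmas $(T,H)$ is fixed, and expectations are over $\xi$. Let $h:\mathcal H\to[-1,1]$ be measurable, and let $\varphi$ be its convolution with $\mathcal N(0,\eta^2I)$.

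**Lemma 11 (Nondegeneracy).** *On $\Omega$, we have $\|\epsilon\|_p\le1/4$.*

**Lemma 12 (Smoothness).** *On $\Omega$, the following hold.*

*(a) If $1\le k\le\ell$ and $X(\xi)$ is a polynomial of degree at most two with values in $\mathcal H^{\otimes k}$, then $|\mathbb E\langle X,\partial^k\varphi(Q_t)\rangle|\le\Lambda^k\|X\|_2$.*

*(b) $|\mathbb Eh(Q_t)-\mathbb E\varphi(Q_t)|\le C/d$.*

**Lemma 13 (Expansion).** *There are polynomials $X_k=X_k(t,\xi)$, of degree at most two in $\xi$ and not depending on $h$, such that*

$$
\frac d{dt}\mathbb E\varphi(Q_t)=\sum_{k=1}^\ell\mathbb E\langle X_k,\partial^k\varphi(Q_t)\rangle.
$$

*They satisfy*

$$
\|X_k\|_2\le(4r)^k\sum_{j=0}^{k-1}d^{-j/2}a_{k-j}(t)\quad(k<\ell),\qquad\|X_\ell\|_2\le Cd^2(r\delta)^{\ell-1}.
$$

### D.2 Proof of the theorems and corollaries from the lemmas

**Proof of Theorem 1.** The Gram matrix of the frames $T_\mu(t)U_{i(\mu)}$ is a fixed function of $Q_t$. At $t=0$ it is $\Gamma_{\rm aug}$. At $t=1$ the frames are $O_\mu T_\mu U_{i(\mu)}$. Given $T$ and $\xi$ these are independent and uniform, because $SO(d)$ is transitive on frames when $r<d$. So it suffices to bound

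$$
\mathbb E_{T,H}\,d_{\rm TV}\big(\operatorname{Law}(Q_0\mid T,H),\ \operatorname{Law}(Q_1\mid T,H)\big).
$$

On $\Omega$, Lemmas 12 and 13 give

$$
|\mathbb Eh(Q_0)-\mathbb Eh(Q_1)|\le\frac Cd+\int_0^1\sum_{k=1}^\ell\Lambda^k\|X_k\|_2\,dt,
$$

and the right side does not depend on $h$. We average over $(T,H)$ using Lemma 10, together with $d^{-1/2}\le\delta$ and $j+\kappa(k-j)\ge\kappa(k)$. The expected distance is then at most

$$
C\delta+\sum_{k=1}^{\ell-1}\big(C\Lambda rk^{3/2}\big)^k\delta^{\kappa(k)}+Cd^2\Lambda^\ell(r\delta)^{\ell-1}.
$$

The terms with $k\le3$ are at most $C(\Lambda r)^3\delta$. By (1) we have $C\Lambda r\ell^{3/2}\delta\le1/e$. So a term with $k\ge4$ is at most $C(\Lambda r)^3\delta\,k^{9/2}e^{3-k}$, which is summable in $k$. The last term is

$$
C\Lambda^2r\delta\cdot d^2(\Lambda r\delta)^{\ell-2}\le C\Lambda^2r\delta.
$$

The total is at most $C(\Lambda r)^3\delta\le Cr^3\delta\log^5d$, which proves the first claim.

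The test distribution is invariant under $O(d)$. By Definition 3, the law of $(\operatorname{err}(F_t))_t$ is therefore unchanged when all training frames are multiplied by one orthogonal matrix. So this law depends on the dataset only through its contents and its Gram matrix. Given the contents and $T$, the two Gram matrices have laws $\operatorname{Law}(\Gamma_{\rm aug}\mid T)$ and $\operatorname{Law}(\Gamma_{\rm fresh})$. The second claim follows from the data processing inequality. ∎

**Proof of Theorem 2.** Keeping only the first column of each frame reduces both claims to $r=1$.

(a) For $i<j$, $a\le m/2<a'$ and $b\le m/2<b'$, consider the event

$$
T_{ia}^\top T_{jb}=T_{ia'}^\top T_{jb'}.
$$

There are $L=\binom n2\big(\lfloor m/2\rfloor\lceil m/2\rceil\big)^2\ge n^2m^4/81$ such events. Given any three of its four matrices, each event has probability $1/|\mathcal G|$. Distinct events involve distinct sets of four matrices, so the events are pairwise independent. By Chebyshev's inequality, the probability that none occurs is at most $|\mathcal G|/L$.

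When one occurs, two entries of $\Gamma_{\rm aug}$ indexed by disjoint pairs of copies are equal. For $\Gamma_{\rm fresh}$ this has probability zero.

(b) Number the copies $1,\dots,N$, and keep the entries $\Gamma_{\mu\nu}$ with $\nu\le\min\{\mu-1,d-1\}$. The inner products of a uniform unit vector with at most $d-1$ linearly independent vectors have a joint density. Revealing the frames in order shows that the kept entries of $\Gamma_{\rm fresh}$ have a joint density.

If $N\le d$, their number is $N(N-1)/2\ge n^2m^2/4\ge nd$. If $N>d$, their number is $(d-1)(N-d/2)>(d-1)N/2$. In both cases it exceeds $n(d-1)$. The kept entries of $\Gamma_{\rm aug}$ lie in a finite union of smooth images of $(S^{d-1})^n$, which is therefore a Lebesgue null set. ∎

**Proof of Corollary 3.** In (a), Lemma 9 gives $\delta^2\le6n^2m^4/d$, and we have $|\mathcal G|\le2d$. In (b), it gives $\delta^2\le4nm^4/d$ whenever $n\le d$. Apply Theorems 1 and 2. ∎

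**Proof of Corollary 4.** The labels and views of the copies are independent and uniform, whatever the original samples were. A uniform frame stays uniform when multiplied by a sign. So $\mathcal D_{\rm fresh}$ consists of $nm$ independent samples of $\mathcal P_{\rm uniform}$, and Theorem 1 applies. ∎

**Proof of Corollary 5.** Include the evaluation copies in the dataset, but hide them from the learner. This replaces $n$ by $n+1$ or $m$ by $m+1$, which multiplies $\delta$ by at most three. The law of the predictions is unchanged by a common rotation of all frames. As in Theorem 1, it is within $3\Delta$ of its law when all frames are fresh. Theorem 1, applied to the training set alone, shows that the latter is within $\Delta$ of the law when only the evaluation frames are fresh. ∎

## E Deferred Proofs of the Lemmas in Appendix D

**Proof of Lemma 10.** We have $\mathbb E\min\{1,Y\}\le nm^2\beta$. Therefore

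$$
\mathbb E[Y\mathbf 1_{Y\le1}]\le nm^2\beta,\qquad\Pr(Y>1)\le nm^2\beta. \tag{3}
$$

For siblings $\mu,\nu$, put $S=S_{\mu\nu}$ and $L=e^{-tH_\nu}e^{tH_\mu}$. Then $T_\mu(t)T_\nu(t)^\top$ is conjugate to $LS$. Given $T$, Lemma 8 applies to the pair $(\dot L/2\pi,\,L)$.

A walk of length one is a pair of siblings, and $\dot\tau_w=\tau(\dot LS)$. Lemma 8 gives $\mathbb E_Ha_1^2\le C(Y+nm^2/d)$. By (3), the claim holds for $k=1$.

Let $k\ge2$. The derivative $\dot\tau_w$ is a sum of $2k$ traces, each obtained by inserting one matrix $\pm H_\mu$ into the word. In particular $|\dot\tau_w|\le2\pi k$. We split the walks into four classes and bound the contribution of each to $\mathbb E[\mathbf 1_{Y\le1}a_k^2]$.

*(i) Some copy $\mu$ occurs exactly once in $w$.* By cyclicity and transposition, each of the $2k$ traces has the form $\tau(T_\mu B)$, where $B$ is independent of $T_\mu$ and $\|B\|\le\pi$. So $\mathbb E\dot\tau_w^2\le(2\pi k)^2\gamma$. This class contributes at most

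$$
(2\pi k)^2\gamma\,d^{2-k}(nm^2)^k=(2\pi k)^2\,n^2m^4\gamma\,(nm^2/d)^{k-2}\le(2\pi k)^2\delta^{2(k-1)}.
$$

In the remaining classes, every copy that occurs does so at least twice. Hence a sample that is visited only once has a straight visit.

*(ii) The walk visits $k$ distinct samples.* All visits are straight, so $\tau_w\equiv1$ and $\dot\tau_w=0$.

*(iii) The walk visits $k-1$ distinct samples.* One sample is visited twice, and all other visits are straight. The two visits to that sample have one of the forms

$$
(\mu,\mu),(\nu,\nu);\qquad(\mu,\nu),(\nu,\mu);\qquad(\mu,\nu),(\mu,\nu).
$$

We have $\tau_w\equiv1$ except in the third case with $\mu\ne\nu$. There $\tau_w=\tau(LSLS)$ and $\dot\tau_w=2\tau(\dot LSLS)$. Each ordered pair of siblings gives at most $k^2N^{k-2}$ such walks. By Lemma 8 and (3), this class contributes at most

$$
Ck^2(N/d)^{k-2}\big(nm^2\beta+nm^2/d^2\big)\le Ck^2\delta^{2(k-1)}.
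$$

*(iv) The walk visits at most $k-2$ distinct samples.* Then $k\ge3$, and at most $k$ distinct copies occur. To specify the walk, choose a list of $k-2$ samples, then a list of $k$ copies of those samples, and then an entry of the second list for each of the $2k$ positions. This gives at most $n^{k-2}(km)^kk^{2k}$ walks. They contribute at most

$$
(2\pi k)^2k^{3k}\,m^2(nm/d)^{k-2}\le(2\pi k)^2k^{3k}(nm^3/d)^{k-2}\le(2\pi k)^2k^{3k}\delta^{2(k-2)}.
$$

Adding the four classes proves the first claim.

Now consider $b(0)$. A walk of length one has $\tau_w(0)=\tau(S_{\mu\nu})$ for two siblings. A walk of length two with a twisted visit either contains some copy exactly once, or equals $(\mu,\nu,\mu,\nu)$ for two siblings. In the first case $\mathbb E\tau_w(0)^2\le\gamma$. In the second, $\tau_w(0)=\tau(S_{\mu\nu}^2)$. By (3),

$$
\mathbb E[\mathbf 1_{Y\le1}b(0)^2]\le n^2m^4\gamma+nm^2\beta\le\delta^2.
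$$

Also $\sup_tb(t)\le b(0)+\int_0^1(a_1+a_2)\,dt$. So $\mathbb E[\mathbf 1_{Y\le1}\sup_tb(t)]\le C\delta$. Markov's inequality and (3) give $\Pr(\Omega^c)\le C\delta$. ∎

**Proof of Lemma 11.** Let $\theta\in\mathcal H$, and put $\theta_{\nu\mu}=\theta_{\mu\nu}^\top$. Then

$$
\nabla_{\Xi_i}\langle\theta,Q_t\rangle
=\frac1{\sqrt d}\Big(\sum_{\mu:\,i(\mu)=i}\ \sum_{\nu\ne\mu}T_\mu(t)^\top T_\nu(t)\,\Xi_{i(\nu)}\theta_{\nu\mu}+\sqrt2\,\Xi_i\theta_i\Big)=W_i\theta^{(i)}.
$$

Here $W_i$ consists of the blocks $T_\mu(t)^\top T_\nu(t)\Xi_{i(\nu)}/\sqrt d$ and a last block $\Xi_i/\sqrt d$, placed side by side. It has at most $rnm^2$ columns. The matrix $\theta^{(i)}$ stacks the corresponding blocks $\theta_{\nu\mu}$ and $\sqrt2\,\theta_i$. We have

$$
\sum_i\|\theta^{(i)}\|_{\rm HS}^2=2|\theta|^2,\qquad\langle\theta,M\theta\rangle=\frac12\sum_i\|W_i\theta^{(i)}\|_{\rm HS}^2.
$$

It follows that $\epsilon\le\max_i\|W_i^\top W_i-I\|$.

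The diagonal blocks of $\mathbb EW_i^\top W_i$ equal $I_r$. The block indexed by $(\mu,\nu)\ne(\mu',\nu')$ vanishes unless $i(\nu)=i(\nu')$. In that case it is $\tau_wI_r$ for the walk $w=(\nu,\mu,\mu',\nu')$, which has a twisted visit. The off-diagonal blocks in the last row and column are zero or $\tau_wI_r$ for a walk of length one, and each such walk appears at most twice. So on $\Omega$,

$$
\|\mathbb EW_i^\top W_i-I\|\le\sqrt2\,b(t)\le1/8. \tag{4}
$$

Fix a unit vector $u$. Then $W_iu=d^{-1/2}\sum_gB_gg$, where $g$ runs over the $nr$ independent columns of the matrices $\Xi_j$. Each $B_g$ is a linear combination of at most $m^2$ orthogonal matrices. Its coefficients form a subvector $u_g$ of $u$, and these subvectors partition $u$. Hence $\|B_g\|\le m|u_g|$.

So $W_iu$ is a centered Gaussian vector whose covariance satisfies $\|\Sigma\|\le m^2/d$. By (4), $\operatorname{tr}\Sigma\le2$, and so $\|\Sigma\|_{\rm HS}^2\le2m^2/d$.

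The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the unit sphere. Such a net can be chosen with at most $9^{rnm^2}$ points. Apply Lemma 7 with $x=\log(2n\,9^{rnm^2})+z$, and take a union bound over the net and over $i$. Note that $m^2x/d\le C\delta^2(r+z)$. Thus, with probability at least $1-e^{-z}$,

$$
\max_i\|W_i^\top W_i-\mathbb EW_i^\top W_i\|\le C\big(\delta\sqrt{r+z}+\delta^2(r+z)\big).
$$

The $L^p$ norm of the left side is therefore at most $C(\delta\sqrt{r+p}+\delta^2(r+p))$. By (1) this is at most $1/8$. Together with (4), this proves the lemma. ∎

**Proof of Lemma 12.** (a) We use a polynomial approximate right inverse of $J$. Put

$$
R=\frac12J^\top\sum_{j=0}^{q-1}(I-M)^j,\qquad\text{so that}\qquad JR=I-(I-M)^q.
$$

Since $J$ is linear in $\xi$, the matrix $R$ has degree at most $2q-1$. From $\|J\|^2\le2(1+\epsilon)$ we get $\|R\|\le2\sum_{j=0}^q\epsilon^j$. By Lemma 11 and the choice of $p$,

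$$
\big\|\,\|R\|\,\big\|_{4s+2}\le2\sum_{j\ge0}4^{-j}\le3,\qquad\|\epsilon^q\|_2\le4^{-q}.
$$

Let $Z$ be a polynomial of degree at most $s-2q$ with values in $\mathcal H^{\otimes j}$, where $1\le j\le\ell$. Matrices act on its first index. Write $Z=JRZ+(I-M)^qZ$. By the chain rule,

$$
\langle JRZ,\partial^j\varphi(Q_t)\rangle=\langle RZ,\nabla[\partial^{j-1}\varphi(Q_t)]\rangle.
$$

Integration by parts then gives

$$
\mathbb E\langle Z,\partial^j\varphi(Q_t)\rangle=\mathbb E\langle\nabla^*(RZ),\partial^{j-1}\varphi(Q_t)\rangle+\mathbb E\langle(I-M)^qZ,\partial^j\varphi(Q_t)\rangle. \tag{5}
$$

By Lemma 6(c) and the choice of $q$, the last term is at most $4^{-q}\sqrt{\ell!}\,\eta^{-\ell}\|Z\|_2\le\|Z\|_2$ in absolute value.

The polynomial $\nabla^*(RZ)$ has degree at most $\deg Z+2q$. Since $\frac1{4s+2}+\frac1{2+1/s}=\frac12$, Hölder's inequality and Lemma 6(a,b) give

$$
\|\nabla^*(RZ)\|_2\le\sqrt s\,\|RZ\|_2\le3\sqrt s\,\|Z\|_{2+1/s}\le6\sqrt s\,\|Z\|_2.
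$$

Apply (5) $k$ times, starting from $Z=X$. Before each step the degree is at most $2+2q(\ell-1)=s-2q$, as required. After the last step we use $|\varphi|\le1$. The total is at most $\sum_{j=0}^k(6\sqrt s)^j\|X\|_2\le\Lambda^k\|X\|_2$.

(b) Let $\chi=\min\{1,\max\{0,3-4\epsilon\}\}$. For $v\in\mathcal H$, put $V=\frac12\chi J^\top M^{-1}v$, with $V=0$ where $\chi=0$. Then $JV=\chi v$.

Where $\chi>0$ we have $\|J\|\le2$ and $\|M^{-1}\|\le4$. So $V$ is bounded by $C|v|$, and it is a $C|v|$-Lipschitz function of $J$ in operator norm. The map $\xi\mapsto J$ is linear, and $\|J(\xi)\|\le|\xi|$ by (2). Hence $V$ is $C|v|$-Lipschitz in $\xi$. As $\xi$ has dimension at most $d^2$, we get $\mathbb E|\nabla^*V|\le Cd^2|v|$.

For smooth $g$ with $|g|\le1$ and bounded derivative,

$$
\big|\mathbb E\,\chi\,(g(Q_t+v)-g(Q_t))\big|=\Big|\int_0^1\mathbb E\big[g(Q_t+uv)\,\nabla^*V\big]\,du\Big|\le Cd^2|v|.
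$$

This bounds the total variation norm of a finite signed measure, so the same bound holds with $h$ in place of $g$. By Lemma 11, $\mathbb E(1-\chi)\le\Pr(\epsilon>1/2)\le2^{-p}\le1/d$. Therefore

$$
|\mathbb Eh(Q_t+v)-\mathbb Eh(Q_t)|\le Cd^2|v|+2/d.
$$

Average this over $v\sim\mathcal N(0,\eta^2I)$, for which $\mathbb E|v|\le\eta d=d^{-3}$. ∎

**Proof of Lemma 13.** All derivatives of $\varphi$ are bounded, so we may differentiate under the expectation:

$$
\frac d{dt}\mathbb E\varphi(Q_t)=\sum_e\mathbb E\big[(\xi^\top\dot A_e\xi)\,\partial_e\varphi(Q_t)\big].
$$

For any matrix $B$ and any partial derivative $\psi$ of $\varphi$, Gaussian integration by parts gives

$$
\mathbb E\big[(\xi^\top B\xi)\,\psi(Q_t)\big]=\operatorname{tr}B\cdot\mathbb E\psi(Q_t)+2\sum_e\mathbb E\big[(\xi^\top A_eB\xi)\,\partial_e\psi(Q_t)\big].
$$

Put $B_{e_1\dots e_k}=2^{k-1}A_{e_k}\cdots A_{e_2}\dot A_{e_1}$, and apply this identity $\ell-1$ times. We obtain the stated expansion, with coefficients $\operatorname{tr}B_{e_1\dots e_k}$ for $k<\ell$ and with $X_\ell=(\xi^\top B_{e_1\dots e_\ell}\xi)_{e_1,\dots,e_\ell}$.

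For any matrix $B$ we have $\mathbb E(\xi^\top B\xi)^2\le(\operatorname{tr}B)^2+2\|B\|_{\rm HS}^2\le(d^2+2)\|B\|_{\rm HS}^2$. By (2), $\sum_e\|2A_eB\|_{\rm HS}^2\le(r\delta)^2\|B\|_{\rm HS}^2$. Iterating, and using the second bound in (2), gives $\|X_\ell\|_2^2\le Cd^4(r\delta)^{2(\ell-1)}$.

Now let $k<\ell$. Since $\partial^k\varphi$ is a symmetric tensor, only the symmetrization of its coefficient matters. By cyclicity of the trace we may take

$$
X_k=\frac{2^{k-1}}k\,\dot c_k,\qquad c_k(e_1,\dots,e_k)=\operatorname{tr}(A_{e_1}\cdots A_{e_k}).
$$

Entries of $c_k$ made only of loops are constant in $t$. For the other entries, fix the positions of the $j<k$ loops and fix all the matrices $\Phi$. There are at most $\binom kjr^{2k}$ choices.

Expand each of the $k-j$ edges into its two summands, which correspond to its two orientations. The trace of the product of the matrix units $E_{ii'}$ vanishes unless two conditions hold: the oriented edges form a walk $w$, and each loop belongs to the sample that $w$ is visiting at that position. In that case the term is $\tau_w(t)$ times a constant of absolute value at most $d\,(2d)^{-j/2}(4d)^{-(k-j)/2}$.

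The walk determines the edges, their orientations and the samples of the loops. The Cauchy–Schwarz inequality over the $2^{k-j}$ orientations therefore gives

$$
|\dot c_k|^2\le r^{2k}\sum_{j=0}^{k-1}\binom kj\,d^{-j}\,a_{k-j}(t)^2.
$$

Since $\binom kj\le2^k$, the stated bound on $X_k$ follows. ∎
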